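\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{A Short Proof of the Tail Theorem for\\ Heavy Tailed Horseshoe Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the heavy tailed Horseshoe priors of Womack and Yang, the marginal density of an observation $y$ is $1/|y|$ times a slowly varying function, and its score is asymptotic to $-1/y$. Results of this kind are usually obtained by evaluating two Laplace integrals asymptotically. We give a proof that evaluates neither. A change of variable bounds the ratio in the definition of slow variation from below, the same bound read backwards bounds it from above, and the inequality $e^u\ge 1+u$ gives the score. We also give short proofs of the accompanying density and risk bounds, and extend the tail theorem to the asymmetric version of the prior.
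\end{abstract}

\section{Introduction}

Consider one coordinate of the sparse normal means problem,
\begin{equation}\label{eq:model}
y\mid\phi\sim\mathcal N(\phi,1),\qquad
\phi\mid\gamma\sim\mathcal N(0,1/\gamma),\qquad
\gamma\sim\mathcal G .
\end{equation}
This is the model of \citet{WY} with the global parameters fixed at $\mu=0$ and $\sigma^2=Z=1$, as in their theorems. Let $\tau=\gamma/(1+\gamma)$ be the shrinkage profile and let $g$ be its prior density. Since $y\mid\tau\sim\mathcal N(0,1/\tau)$, the marginal density of $y$ is
\begin{equation}\label{eq:m}
m(y)=\int_0^1\sqrt{\frac{\tau}{2\pi}}\;e^{-y^2\tau/2}\,g(\tau)\,\dd\tau .
\end{equation}
As $\tau$ is bounded, we may differentiate under the integral to get
\begin{equation}\label{eq:score}
\frac{m'(y)}{m(y)}=-y\,\E[\tau\mid y]=\E[\phi\mid y]-y .
\end{equation}
The score of $m$ therefore measures how much a large observation is shrunk.

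\subsection{The Horseshoe and Its Heavy Tailed Variants}

The Horseshoe (HS) of \citet{CPS} takes $\tau\sim\mathrm{Beta}(\frac12,\frac12)$. The Horseshoe+ (HS+) of \citet{BDPW} and the heavy tailed priors of \citet{WY} give $s=\log\gamma$ the respective densities
\begin{equation}\label{eq:q}
q_+(s)=\frac{s}{2\pi^2\sinh(s/2)}
\qquad\text{and}\qquad
q_c(s)=\frac{c}{s^2+c^2\pi^2}.
\end{equation}
Here $c=1$ is the HTHS prior and $c=2$ is the HTHS+ prior, and HTHS(+) stands for either. Put $h(\tau)=\tau g(\tau)$. For the HTHS(+),
\begin{equation}\label{eq:h}
h(\tau)=\frac{c}{(1-\tau)\left[\log^2\frac{\tau}{1-\tau}+c^2\pi^2\right]}
\sim\frac{c}{\log^2\tau}\qquad(\tau\downarrow0),
\end{equation}
and hence
\begin{equation}\label{eq:sv}
\lim_{\tau\downarrow0}\frac{h(\tau/t)}{h(\tau)}=1\qquad\text{for every }t>0 .
\end{equation}

\subsection{Earlier Arguments and the Present One}

\citet{WY} state three theorems, for which their preprint includes no proofs. We take the first, on the tail and score of $m$, as the main one. All three are proved below under their original numbers.

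The first theorem is within reach of known methods. \citet{BKS} relate the tail of a normal mixture to that of its mixing density, and \citet{PS} use this to describe the scores of shrinkage priors. Priors with logarithmic tails like \eqref{eq:h} are studied by \citet{SM} and \citet{HIS}. The shortest earlier argument that we know is in \citet[Lemma~3.2]{MM}. They apply Karamata's theorem on Laplace transforms \citep[Section~XIII.5]{Feller} twice, to the integrals for $m$ and for $m'$. Their assumption at $\tau=1$ excludes the HTHS(+), but that calculation does not depend on it.

In that argument the work is done by Karamata's theorem. To do it directly, one cuts off the singular endpoint $\tau=1$ and substitutes $\tau=v/y^2$. One then needs a bound on $h(v/y^2)/h(1/y^2)$ that is uniform in $y$ and holds over an unbounded range of $v$. Dominated convergence finally reduces both integrals to gamma integrals.

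We keep the cutoff, but compare $m$ with a dilate of itself instead of with $h$. Only one fixed dilation occurs at a time, so the bare limit \eqref{eq:sv} is enough. The proof needs no majorant, evaluates no integral, and uses no theorem on regular variation.

Its three steps have precedents. Step~1 is a standard concentration estimate \citep{DG,BDPW}. Step~2 is in the spirit of the closure arguments for convolutions of long-tailed distributions \citep{EG,FKZ}. Step~3 is a form of the convexity argument behind the monotone density theorem \citep[Theorem~1.7.2]{BGT}. Our contribution is to observe that these steps alone give the whole theorem.

\section{Theoretical Properties}

\subsection{Marginal Distribution for $y$}

We begin with the main theorem.

\begin{thm}\label{thm:tail}
Under the HTHS(+) prior,
\[
m(y)=\frac{L(y^2)}{|y|}\qquad(y\ne0),
\]
where $L$ is slowly varying, that is, $L(tx)/L(x)\to1$ as $x\to\infty$ for every $t>0$. Moreover,
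\[
\frac{\dd}{\dd y}\log m(y)=-\frac1y+\frac{\dd}{\dd y}\log L(y^2),
\]
and the last term is $o(1/|y|)$ as $|y|\to\infty$. The same holds for every positive density $g$ on $(0,1)$ that satisfies \eqref{eq:sv}.
\end{thm}

\begin{proof}
Put $x=y^2$ and define $L(x)=\sqrt x\,m(\sqrt x)$. By \eqref{eq:m},
\begin{equation}\label{eq:L}
L(x)=\int_0^1k(x\tau)\,h(\tau)\,\frac{\dd\tau}{\tau},
\qquad k(v)=\sqrt{\frac{v}{2\pi}}\;e^{-v/2}.
\end{equation}
The posterior density of $\tau$ is $k(x\tau)h(\tau)/(\tau L(x))$. Write $\Prob_x$ and $\E_x$ for posterior probability and expectation.

\emph{Step 1: the posterior concentrates at $0$.} For $0<\delta<1$,
\[
\Prob_x(\tau>\delta)\le
\frac{e^{-x\delta/2}\int_\delta^1\sqrt\tau\,g(\tau)\,\dd\tau}
     {e^{-x\delta/4}\int_0^{\delta/2}\sqrt\tau\,g(\tau)\,\dd\tau}
\longrightarrow0\qquad(x\to\infty).
\]

\emph{Step 2: slow variation.} Fix $t>0$ and $0<\epsilon<1$. By \eqref{eq:sv} there is a positive $\delta<\min(1,t)$ such that $h(\tau/t)\ge(1-\epsilon)h(\tau)$ on $(0,\delta]$. Replacing $\tau$ by $\tau/t$ in the integral for $L(tx)$, and discarding the range $\tau>\delta$, gives
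\[
L(tx)=\int_0^tk(x\tau)\,h(\tau/t)\,\frac{\dd\tau}{\tau}
\ge(1-\epsilon)\,L(x)\,\Prob_x(\tau\le\delta).
\]
By Step~1, $\liminf_{x\to\infty}L(tx)/L(x)\ge1$ for every $t>0$. With $1/t$ in place of $t$ and $tx$ in place of $x$, this reads $\liminf_{x\to\infty}L(x)/L(tx)\ge1$. Hence $L(tx)/L(x)\to1$.

\emph{Step 3: the score.} Let $M(x)=\E_x[x\tau]$. Since $k(tv)=\sqrt t\,e^{(1-t)v/2}k(v)$ and $e^u\ge1+u$,
\begin{equation}\label{eq:mgf}
\frac{L(tx)}{\sqrt t\,L(x)}=\E_x\!\left[e^{(1-t)x\tau/2}\right]\ge1+\frac{1-t}{2}\,M(x).
\end{equation}
By Step~2 the left side tends to $t^{-1/2}=1+\frac{1-t}{2}\cdot\frac{2}{t+\sqrt t}$. Therefore
\[
\limsup_{x\to\infty}M(x)\le\frac{2}{t+\sqrt t}\quad\text{if }t<1,
\qquad
\liminf_{x\to\infty}M(x)\ge\frac{2}{t+\sqrt t}\quad\text{if }t>1 .
\]
Letting $t\to1$ gives $M(x)\to1$. Finally, by \eqref{eq:score},
\[
\frac{\dd}{\dd y}\log L(y^2)=\frac1y+\frac{m'(y)}{m(y)}=\frac{1-M(y^2)}{y}=o(1/|y|).\qedhere
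\]
\end{proof}

The comparison with the HS(+) comes from the same argument. If the limit in \eqref{eq:sv} is $t^{-\alpha}$, the three steps give $L(tx)/L(x)\to t^{-\alpha}$ and $M(x)\to1+2\alpha$. Both the HS and the HS+ have $\alpha=\frac12$. Their marginals are thus $y^{-2}$ times a slowly varying function, and they shrink a large observation by about $2/|y|$, twice as much as the HTHS(+).

The theorem of \citet{WY} does not specify $L$. It can be read off from \eqref{eq:mgf} by the method of \citet[Section~XIII.5]{Feller}. For this addition only, we use the continuity theorem: if the Laplace transforms of probability laws on $[0,\infty)$ converge pointwise to that of a probability law, then the laws converge weakly to it \citep[Section~XIII.1]{Feller}.

\begin{cor}
Under the HTHS(+) prior, $m(y)\sim c/(4|y|\log^2|y|)$ as $|y|\to\infty$.
\end{cor}

\begin{proof}
Taking $t=1+2u$ in \eqref{eq:mgf} gives $\E_x[e^{-ux\tau}]\to(1+2u)^{-1/2}$ for $u\ge0$. So the posterior law of $x\tau$ converges to $\chi^2_1$, whose density is $k(v)/v$. Put $b=\Prob(1\le\chi_1^2\le2)$. By \eqref{eq:h}, $h(v/x)\sim c/\log^2x$ uniformly for $1\le v\le2$. Hence
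\[
b\,L(x)\sim L(x)\,\Prob_x(1\le x\tau\le2)=\int_1^2k(v)\,h(v/x)\,\frac{\dd v}{v}\sim\frac{b\,c}{\log^2x}.\qedhere
\]
\end{proof}

\subsection{Marginal of $\phi$}

The second theorem places an explicit function between the prior densities $f$ of $\phi$ under the HS+ and the HTHS(+). Let $\Gamma_L(r,z)=\int_0^zu^{r-1}e^{-u}\,\dd u$ and $\Gamma_U(r,z)=\int_z^\infty u^{r-1}e^{-u}\,\dd u$.

\begin{thm}
For $0<a<\frac12$ and $\phi\ne0$, let
\[
B_a(\phi)=\frac{a2^{a-1}}{\sqrt\pi\,|\phi|^{1+2a}}\,\Gamma_L\!\left(\frac12+a,\frac{\phi^2}{2}\right)
+\frac{a2^{-a-1}}{\sqrt\pi\,|\phi|^{1-2a}}\,\Gamma_U\!\left(\frac12-a,\frac{\phi^2}{2}\right).
\]
There are positive constants $C_a$ and $D_a$ such that, for all $\phi\ne0$,
\[
C_a\,f(\phi\mid\mathrm{HS+})\le B_a(\phi)\le D_a\,f(\phi\mid\mathrm{HTHS(+)}).
\]
\end{thm}

\begin{proof}
Give $s=\log\gamma$ the Laplace density $\ell_a(s)=\frac a2e^{-a|s|}$. The density of $\phi$ is then
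\[
\frac{a}{2\sqrt{2\pi}}\left(\int_0^1\gamma^{a-1/2}e^{-\gamma\phi^2/2}\,\dd\gamma
+\int_1^\infty\gamma^{-a-1/2}e^{-\gamma\phi^2/2}\,\dd\gamma\right),
\]
which equals $B_a(\phi)$ by the substitution $u=\gamma\phi^2/2$. By \eqref{eq:q}, the ratios $q_+/\ell_a$ and $\ell_a/q_c$ are continuous on $\mathbb R$ and vanish at $\pm\infty$, so they are bounded. Thus $C_aq_+\le\ell_a\le D_aq_c$ for some positive $C_a$ and $D_a$. Multiply by the $\mathcal N(0,e^{-s})$ density at $\phi$ and integrate over $s$.
\end{proof}

The idea of comparing shrinkage priors with Laplace densities on the logarithmic scale is taken from \citet{SM}.

\subsection{K-L Risk Bounds}

Let $y_1,\dots,y_n$ be independent $\mathcal N(\phi,1)$ observations with a common mean, and let $\hat f_j$ be the Bayes predictive density of $y_j$ given $y_1,\dots,y_{j-1}$. The Ces\`aro average Kullback--Leibler risk at the true value $\phi_0$ is
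\[
R_n(\phi_0)=\frac1n\sum_{j=1}^n\E_{\phi_0}\,\mathrm{KL}\big(\mathcal N(\phi_0,1)\,\big\|\,\hat f_j\big).
\]
The outer inequality below is the third theorem of \citet{WY}, with an explicit constant.

\begin{thm}
Under the HTHS(+) prior, for all $n\ge1$ and $a>0$,
\[
R_n(0)\le\frac{1+\log(2\pi+2\log n)}{n}
\le a\,\frac{\log n}{n}+\frac1n\left(1+\frac{1}{aC_a^0}\right),
\]
where $1/C_a^0=a\log(2\pi)+1/\pi$.
\end{thm}

\begin{proof}
The predictive densities multiply to the joint marginal density. Hence $nR_n(0)$ is the mean of $-\log\Lambda$ under $\phi_0=0$, where $S=\sum_jy_j$ and
\[
\Lambda=\int e^{\phi S-n\phi^2/2}f(\phi)\,\dd\phi
=\int\cosh(\phi S)\,e^{-n\phi^2/2}f(\phi)\,\dd\phi
\ge e^{-1}\,\Prob(\phi^2<2/n).
\]
The second equality holds because $f$ is even. Under the prior, $\phi=\xi/\sqrt\gamma$ with $\xi$ standard normal and independent of $\gamma$. Markov's inequality gives $\Prob(\xi^2<2)\ge\frac12$. Since $c\ge1$, it follows that
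\[
\Prob(\phi^2<2/n)\ge\frac12\,\Prob(\gamma\ge n)
\ge\frac12\int_{\log n}^\infty\frac{c\,\dd s}{(s+c\pi)^2}
\ge\frac{1}{2\pi+2\log n}.
\]
This proves the first inequality. For the second, put $z=(\log n)/\pi$ and use
\[
\log(1+z)\le2\log(1+\sqrt z)\le2\sqrt z\le a\log n+\frac{1}{\pi a}.\qedhere
\]
\end{proof}

The bound on $\Lambda$ recovers the case $\epsilon=1/n$, $\phi_0=0$ of the prior mass bound of \citet{CB}. For the HS(+), that bound has leading term $(\log n)/(2n)$ \citep{CPS,BDPW}. Here it gives $R_n(0)\le(\log\log n+O(1))/n$.

\section{Extension}

\citet{WY} construct the HTHS from the hierarchy
\begin{equation}\label{eq:hier}
\gamma\mid p,\omega\sim\mathrm{Gamma}(p,\omega),\qquad
\omega\mid p\sim\mathrm{Gamma}(1-p,1),\qquad p\sim\Pi,
\end{equation}
where the second gamma parameter is a rate and $\Pi$ is uniform on $(0,1)$. Their asymmetric prior $\mathrm{HTHS}_\lambda$ takes $\Pi$ to be a mixture of $\mathrm{Beta}(\lambda,1)$ laws, and they observe from a plot that its tails resemble those of the HTHS. Our proof needs no asymptotic formula for $h$, so it covers this case too.

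\begin{thm}
Let $\Pi$ be a probability law on $(0,1)$ with $\Pi((0,\delta))>0$ for every $\delta>0$. Then the conclusions of Theorem~\ref{thm:tail} hold under \eqref{eq:hier}. In particular, they hold for the $\mathrm{HTHS}_\lambda$.
\end{thm}

\begin{proof}
Given $p$, the variable $\gamma$ is a ratio of independent $\mathrm{Gamma}(p,1)$ and $\mathrm{Gamma}(1-p,1)$ variables. So $\tau\mid p\sim\mathrm{Beta}(p,1-p)$, and
\[
h(\tau)=\frac1\pi\int\gamma^p\sin(\pi p)\,\Pi(\dd p)>0,\qquad\gamma=\frac{\tau}{1-\tau}.
\]
It remains to check \eqref{eq:sv}. For $\tau<\min(1,t)$, replacing $\tau$ by $\tau/t$ multiplies $\gamma$ by $r=(1-\tau)/(t-\tau)$. Thus $h(\tau/t)/h(\tau)$ is the mean of $r^p$ under the probability law $Q_\gamma(\dd p)\propto\gamma^p\sin(\pi p)\,\Pi(\dd p)$. As in Step~1, for $\gamma<1$ and $0<\delta<1$,
\[
Q_\gamma(p>\delta)\le\frac{\gamma^{\delta}}{\gamma^{\delta/2}\int_{(0,\delta/2)}\sin(\pi p)\,\Pi(\dd p)}\longrightarrow0\qquad(\tau\downarrow0).
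\]
So the mean of $p$ under $Q_\gamma$ tends to $0$. Since $r\to1/t$, there is a constant $K$, depending only on $t$, such that $|r^p-1|\le Kp$ for all small $\tau$ and all $p\in(0,1)$. The mean of $r^p$ therefore tends to $1$.
\end{proof}

\section{Conclusion}

The tail theorem for the HTHS(+) follows from writing the ratio $L(tx)/L(x)$ in two ways. Placing the dilation on the prior gives slow variation, and placing it on the likelihood gives the score. The log-Cauchy form enters only through \eqref{eq:sv}, so the theorem holds for any prior on the shape $p$ whose support contains zero.

\end{document}
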